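\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\title{\bf Can a Guarantee Time Be Selected\\ at No Cost to Its Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Samples of size $n$ are drawn from $k$ exponential populations with unknown guarantee times and an unknown common scale. One population is to be selected, with small regret relative to the longest guarantee time, and its guarantee time is to be estimated. We ask how much regret must be accepted if selection is to add at most $\varepsilon$ to the minimax mean squared error. When the scale is known, $\varepsilon=0$ forces unbounded regret. When it is unknown, $\varepsilon=0$ is compatible with bounded regret for all $k,n\ge2$. For fixed $k$ and $0\le\varepsilon\le1$, the least scaled regret has exact order $1/(\varepsilon+n^{-2})$. Under the loss ``regret plus $\lambda$ times squared error'', selection adds exactly nothing to the minimax risk once $\lambda$ reaches a threshold of order $n^4$, and we construct an equivariant procedure that is minimax for large $\lambda$. For $1\ll\lambda\ll n^4$, selection adds $(a_k+o(1))\sqrt{2\lambda}$, where $a_k$ is the expected maximum of $k$ independent standard normal variables. Finally, as $k\to\infty$ with $\varepsilon>0$ fixed, the least regret is $(1+1/\varepsilon)\log k+O(\log\log k)$, and a conditionally unbiased estimator suffices to attain it.
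\end{abstract}
\noindent{\it AMS 2010 subject classifications:} 62F07, 62F10, 62C20

\section{Introduction}
A manufacturer who compares several production lines has two uses for the data: one line must be adopted, and a guarantee must be quoted for its product. The two tasks are usually studied one after the other. For selection alone, the natural rule, which takes the apparently best population, has strong optimality properties; see \citet{BG} and \citet{Eaton}. The literature on estimation after selection takes this rule as given and looks for good estimators; see, for example, \citet{SSC}.

Suppose that lifetimes in the $i$th population have density
\begin{equation}\label{model}
\sigma^{-1}e^{-(x-\mu_i)/\sigma},\qquad x\ge\mu_i,\quad i=1,\dots,k,
\end{equation}
so that $\mu_i$ is its guarantee time. Estimation of the selected $\mu_i$ was studied by \citet{MS} and \citet{AM} for known scales, and by \citet{Vel} for an unknown common scale. For $k=2$ and unknown $\sigma$, \citet{MM} obtained the best unbiased estimator, minimax estimators within a linear class, and improvements based on the ratio of the gap between the sample minima to the scale statistic. Their risk formula (4.1) shows that, under the natural rule, the natural estimator always has a larger error than it would have without selection.

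We ask whether this loss can be avoided by selecting differently, and how much worse the selection must then be. Measure regret and estimation error in units of $\sigma/n$, and let $v_0$ be the minimax mean squared error for a population named in advance. Let $\rho(\varepsilon)$ be the least worst-case regret of a procedure whose mean squared error never exceeds $v_0+\varepsilon$. Let $\R(\lambda)$ be the minimax value of regret plus $\lambda$ times mean squared error. Both are taken over all procedures. We prove the following.
\begin{itemize}
\item For fixed $k$, $\rho(\varepsilon)$ has exact order $1/(\varepsilon+n^{-2})$ on $0\le\varepsilon\le1$. In particular $\rho(0)$ is finite, although its analogue for known $\sigma$ is infinite. Moreover $\R(\lambda)=\lambda v_0$ if and only if $\lambda\ge\lambda^*$, where $\lambda^*$ has exact order $n^4$ (Theorem \ref{T:free}).
\item For fixed $k$ and $1\ll\lambda\ll n^4$, $\R(\lambda)=\lambda v_0+(a_k+o(1))\sqrt{2\lambda}$, where $a_k$ is an expected normal maximum (Theorem \ref{T:const}).
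\item As $k\to\infty$, $\sqrt{\R(\lambda)}=\sqrt\lambda+\sqrt{\log k}+o(1)$ and $\rho(\varepsilon)\sim(1+1/\varepsilon)\log k$ (Theorem \ref{T:many}).
\end{itemize}

A single loss for selection and estimation was proposed by \citet{CS}, and \citet{GM} derived Bayes rules of this kind for normal means. Randomized selection as an aid to later inference is developed by \citet{TT}, \citet{ZJ} and \citet{BGGP}. The last of these papers uses exponential weights and bounds their regret. \citet{BBM} study a frontier between the value of a policy and the significance of its evaluation. As far as we know, these works contain no minimax result of the above kind for \eqref{model}. Our finite-sample construction rests on the phenomenon, found by \citet{Stein} and developed by \citet{Brown} and \citet{BZ}, that location statistics can improve the best equivariant estimator of a scale. Here the improvement is spent on selection. Other borrowed tools are credited where they are used.

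Section 2 formulates the problem and gives a risk identity. Section 3 constructs a prior under which, given the scale, every selection is equally good, and derives lower bounds from it. Section 4 treats a fixed number of populations and Section 5 a large number. Section 6 contains closing remarks.

\section{Preliminaries and Formulation}
Let $X_{ij}$, $1\le i\le k$, $1\le j\le n$, be independent observations from \eqref{model}, where $k,n\ge2$ and $\theta=(\mu_1,\dots,\mu_k,\sigma)\in\mathbb R^k\times(0,\infty)$. Our notation is as follows.
\begin{itemize}
\item $X_i=\min_jX_{ij}$, $X=(X_1,\dots,X_k)$ and $T=n^{-1}\sum_{i,j}(X_{ij}-X_i)$;
\item $\tau=\sigma/n$, $\nu=k(n-1)$, $c=1/(\nu+1)$, $v_0=1+c$ and $L=\log k$;
\item $\hat\tau=cT$, $t=\hat\tau/\tau$, $Y_i=(X_i-\mu_i)/\tau$ and $\bar Y=\max_iY_i$;
\item $a_k=\E\max_{i\le k}U_i$, where the $U_i$ are independent standard normal variables;
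\item $C$ is a positive absolute constant and $C_k$ a positive constant depending only on $k$. Both may change from line to line.
\end{itemize}
The statistic $(X,T)$ is sufficient. The $Y_i$ are standard exponential, $T/\tau$ is gamma with shape $\nu\ge2$ and unit scale, and these $k+1$ variables are independent. For each $s>-2$, the moment $\E t^s=c^s\Gamma(\nu+s)/\Gamma(\nu)$ is bounded uniformly in $\nu$.

A \emph{procedure} is a possibly randomized function $(J,\delta)$ of $(X,T)$, where $J$ is the selected index and $\delta$ estimates $\mu_J$. Its scaled regret and scaled mean squared error are
\[
r(\theta)=\E_\theta\frac{\max_i\mu_i-\mu_J}{\tau},\qquad
v(\theta)=\E_\theta\Big(\frac{\delta-\mu_J}{\tau}\Big)^2 .
\]
Thus $v$ is $n^2$ times the risk used by \citet{MM}. With infima over all procedures, put
\[
\rho(\varepsilon)=\inf\Big\{\sup_\theta r:\ \sup_\theta v\le v_0+\varepsilon\Big\},\qquad
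\R(\lambda)=\inf\,\sup_\theta\,(r+\lambda v).
\]
It follows from the definitions that
\begin{equation}\label{dual}
\rho(\varepsilon)\ge\R(\lambda)-\lambda(v_0+\varepsilon),\qquad \lambda\ge0 .
\end{equation}
If $J$ is fixed in advance, the estimator $X_J-\hat\tau$ has $v\equiv v_0$. The first lemma shows that no selection rule can lower this benchmark.

\begin{lemma}\label{L:bench}
Every procedure satisfies
\begin{itemize}
\item[(i)] $\sup_\theta v\ge v_0$;
\item[(ii)] $\sup_\theta r\ge\Delta(1-e^\Delta/k)$ for all $\Delta>0$. In particular, $\sup_\theta r\ge0.08$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $1/\tau$ be gamma with shape $\alpha$ and unit scale. Independently, let the $\mu_i$ be iid with density $be^{b\mu}$ on $\mu<0$. Put $m=1/(1+b\tau)$. Given $\tau$, the density of $X_i$ at $x<0$ is $mbe^{bx}$, and given also $X_i=x$, the variable $Y_i$ is exponential with mean $m$. The squared error is $(Y_J-\phi/\tau)^2$, where $\phi=X_J-\delta$. Keeping only samples with all $X_i<0$, we bound the Bayes risk below by
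\[
\E\inf_{\phi\in\mathbb R}\E\big[m^k\{m^2+(m-\phi/\tau)^2\}\,\big|\,T\big].
\]
As $b\downarrow0$, the coefficients of this quadratic in $\phi$ converge to their values at $m=1$. Given $T$, the variable $1/\tau$ is gamma with shape $\nu+\alpha$, so the infimum tends to $1+1/(\nu+\alpha+1)$. Apply Fatou's lemma and let $\alpha\downarrow0$.

(ii) Take $\tau=1$. Let $\PP_0$ have all locations zero, and obtain $\PP_i$ by raising $\mu_i$ to $\Delta$. Then $\PP_i\le e^\Delta\PP_0$, so $\sum_i\PP_i(J=i)\le e^\Delta$. Hence $\PP_i(J\ne i)\ge1-e^\Delta/k$ for some $i$. For the last assertion take $\Delta=1/2$.
\end{proof}

The procedures of Section 4 have the form
\begin{equation}\label{class}
Z=\frac{X}{H\hat\tau},\qquad \PP(J=i\mid X,T)=p_i(Z),\qquad \delta=X_J-\hat\tau\{1-\psi(Z)\}.
\end{equation}
Here $H>0$, $p$ is a Lipschitz map from $\mathbb R^k$ to the probability simplex, and $\psi$ is bounded and Lipschitz. All procedures constructed in this paper are affine and permutation equivariant, so we take $\tau=1$ when computing their risks.

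\begin{lemma}\label{L:id}
Put $K_i=\{Y_i^2+2(1-t)Y_i\}/t$. For the procedure \eqref{class}, with all functions evaluated at $Z$,
\[
v-v_0=\frac1H\sum_i\E[K_i\,\partial_ip_i]+\frac2H\sum_i\E[Y_i\,\partial_i(p_i\psi)]
+2c\,\E[t\,Z\cdot\nabla\psi]+\E[t^2\psi^2].
\]
\end{lemma}
\begin{proof}
We have
\[
v=\sum_i\E[p_i(Y_i-t)^2]+2\sum_i\E[t(Y_i-1)p_i\psi]+2\E[t(1-t)\psi]+\E[t^2\psi^2].
\]
For standard exponential $Y$ and fixed $t$, integration by parts gives
\begin{align*}
\E[\{(Y-t)^2-1-(1-t)^2\}F(Y)]&=\E[\{Y^2+2(1-t)Y\}F'(Y)],\\
\E[(Y-1)F(Y)]&=\E[YF'(Y)].
\end{align*}
The density of $t$ is proportional to $t^{\nu-1}e^{-t/c}$, so likewise $\E[t(1-t)F(t)]=-c\,\E[t^2F'(t)]$. Apply these three identities to the first three terms, in each case conditionally on the other variables. Then use $\partial Z_i/\partial Y_i=1/(Ht)$, $\partial Z/\partial t=-Z/t$, $\sum_ip_i=1$ and $1+\E(1-t)^2=v_0$.
\end{proof}

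\section{An equalizing prior and lower bounds}
A Bayes procedure prefers a population with a large posterior mean and a small posterior variance. We construct a prior for which these two considerations cancel exactly, at every observation. Let $\lambda>0$, $\ell=\sqrt\lambda$, and
\[
G(x)=\begin{cases}0,&x<0,\\ e^2\ell,&0\le x\le1/\lambda,\\ x^{-1/2}e^{2\ell\sqrt x},&x\ge1/\lambda.\end{cases}
\]
This function is nondecreasing, and its only jump is at $0$. Let $\zeta$ have distribution $e^{-\zeta}\,dG(\zeta)/(De^\lambda)$, where
\[
D=e^{-\lambda}\int_0^\infty e^{-x}G(x)\,dx
=e^2\ell e^{-\lambda}(1-e^{-1/\lambda})+2\int_{1/\ell}^\infty e^{-(s-\ell)^2}ds .
\]
We have $D\le7$ always, $D\ge\sqrt\pi$ for $\lambda\ge1$, and $D\to2\sqrt\pi$ as $\lambda\to\infty$. If $Y$ is an independent standard exponential variable, then $\xi=\zeta+Y$ has density $f(x)=e^{-x}G(x)/(De^\lambda)$.

\begin{lemma}\label{L:eq}
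Let $u(x)=\min\{x,\sqrt{x/\lambda}\}$. For $x>0$,
\[
\E(\zeta\mid\xi=x)=\lambda\Var(\zeta\mid\xi=x)=x-u(x).
\]
\end{lemma}
\begin{proof}
The posterior is $dG/G(x)$ on $[0,x]$. For $x\le1/\lambda$ it is the point mass at $0$, and the claim holds. For $x\ge1/\lambda$ put $z=\ell\sqrt x$. Then $G(x)=\ell e^{2z}/z$, and
\[
G_1(x):=\int_0^xG=\ell^{-1}e^{2z},\qquad G_2(x):=\int_0^xG_1=\ell^{-3}(z-\tfrac12)e^{2z}.
\]
These formulas are checked by differentiation and by evaluation at $z=1$. Hence
\[
\E(Y\mid\xi=x)=\frac{G_1}{G}=\frac z\lambda,\qquad \E(Y^2\mid\xi=x)=\frac{2G_2}{G}=\frac{2z^2-z}{\lambda^2}.
\]
So $\zeta=x-Y$ has posterior mean $(z^2-z)/\lambda$ and posterior variance $(z^2-z)/\lambda^2$.
\end{proof}

\begin{lemma}\label{L:max}
Let $W=\sqrt\zeta-\ell$, and let $m_k(\lambda)=\E\max_{i\le k}\zeta_i$ for independent copies $\zeta_i$ of $\zeta$.
\begin{itemize}
\item[(i)] The negative part of $W$ satisfies $\E(W^-)^2\le C$ for all $\lambda>0$.
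\item[(ii)] For fixed $k$, $m_k(\lambda)\ge\lambda+(a_k-o(1))\sqrt{2\lambda}$ as $\lambda\to\infty$.
\item[(iii)] For all large $k$ and all $\lambda\ge4/L$, $\sqrt{m_k(\lambda)}\ge\ell+\sqrt L-C(\log L)/\sqrt L$.
\end{itemize}
\end{lemma}
\begin{proof}
The variable $W$ has an atom of mass $e^2\ell e^{-\lambda}/D$ at $-\ell$. The rest of its law has density
\begin{equation}\label{Wdens}
\frac2D\,e^{-w^2}\,\frac\ell s\Big(1-\frac1{2\ell s}\Big),\qquad s=\ell+w>1/\ell .
\end{equation}

(i) If $s\ge\ell/2$ then $\ell/s\le2$. If $1/\ell<s<\ell/2$ then $\ell/s\le\ell^2\le4w^2$. For $\lambda\ge1$, \eqref{Wdens} is therefore at most $C(1+w^2)e^{-w^2}$, and $\E W^2\le C$. For $\lambda<1$ we have $W\ge-1$.

(ii) By \eqref{Wdens}, $W$ converges in law to $N(0,1/2)$, with bounded second moments. Thus $\E\max_iW_i\to a_k/\sqrt2$. Now use $\max_i\zeta_i\ge\lambda+2\ell\max_iW_i$.

(iii) Put $w_1=\sqrt{L-3\log L}$ and $w_0=w_1-L^{-1/2}$. For large $k$ we have $w_0\ge\sqrt L/2\ge1/\ell$. On $[w_0,w_1]$ we have $\ell/s\ge1/(1+L/2)\ge1/L$, so \eqref{Wdens} is at least $L^2/(7k)$ there. Hence $\alpha:=\PP(\max_iW_i<w_0)\le\exp(-L^{3/2}/7)$. By Jensen's inequality, the Cauchy--Schwarz inequality and (i),
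\[
\sqrt{m_k(\lambda)}-\ell\ge\E\max_iW_i\ge w_0(1-\alpha)-C\sqrt\alpha ,
\]
which gives the claim.
\end{proof}

Part (b) of the next theorem accounts for the unknown scale. Its proof adapts the van Trees argument \citep{GL}.

\begin{theorem}\label{T:low}
\begin{itemize}
\item[(a)] Even if $\sigma$ is known, every procedure has $\sup_\mu(r+\lambda v)\ge m_k(\lambda)$.
\item[(b)] For unknown $\sigma$ and $\lambda\ge2$, $\R(\lambda)\ge m_k(\lambda)+c\lambda-C_k(1+\lambda/\nu^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\eta=1/\tau$ and let $\mu_i=\tau(\zeta_i-\lambda)$. In (a), $\eta$ is fixed. In (b), let it be standard exponential and independent of the $\zeta_i$. Put
\[
\xi_i=\lambda+\eta X_i=\zeta_i+Y_i,\qquad \phi=X_J-\delta,\qquad Q=\eta\phi-u(\xi_J).
\]
The combined loss is $\max_i\zeta_i-\zeta_J+\lambda(Y_J-\eta\phi)^2$. Condition on $\eta$, the data and the decision. By Lemma \ref{L:eq}, the conditional mean of $\zeta_J$ cancels $\lambda$ times the conditional variance of $Y_J$. The Bayes risk of every procedure is therefore
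\begin{equation}\label{bayes}
m_k(\lambda)+\lambda\,\E Q^2 .
\end{equation}
This proves (a).

For (b) we may assume $\E Q^2<\infty$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, and put $\chi=\prod_i\chi_0(\xi_i/\lambda)$. Where $\chi>0$, all $\xi_i>\lambda/4\ge1/\lambda$, so $f$ and $u$ are smooth there. A dot will denote $\eta\,\partial/\partial\eta$, with the data and the decision held fixed. Then $\dot\xi_i=\xi_i-\lambda$, and where $\chi>0$,
\[
\dot Q=Q+u(\xi_J)-(\xi_J-\lambda)u'(\xi_J)=Q+\frac{\xi_J+\lambda}{2\sqrt{\lambda\xi_J}}\ge Q+1 .
\]
The posterior density of $\log\eta$ is proportional to $\Pi=\eta^{1+\nu+k}e^{-\eta(1+T)}\prod_if(\xi_i)$. The product $\Pi\chi Q$ vanishes as $\eta\to0$ and as $\eta\to\infty$. Integrating its derivative with respect to $\log\eta$, and then averaging over the data and the decision, gives
\begin{equation}\label{vt}
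\E\chi\le-\E[Q\Sigma],\qquad \Sigma=\chi(1+\dot\Pi/\Pi)+\dot\chi .
\end{equation}
Explicitly, $\Sigma=\chi\{(1-\eta)+(\nu-\eta T)\}+\Sigma_1$, where
\[
\Sigma_1=\chi\Big\{1+k+\sum_i(\xi_i-\lambda)\frac{f'(\xi_i)}{f(\xi_i)}\Big\}+\dot\chi
\]
depends only on the $\xi_i$. Since $\eta$, $\eta T$ and $(\xi_i)$ are independent, $\E\Sigma^2\le\nu+1+\E\Sigma_1^2$.

We have $|\dot\chi|\le C_k$. For $x\ge\lambda/4$ and $w=\sqrt x-\ell$,
\[
\Big|(x-\lambda)\frac{f'(x)}{f(x)}\Big|=\Big|w^2\,\frac{\sqrt x+\ell}{\sqrt x}+\frac{x-\lambda}{2x}\Big|\le3w^2+\frac32 .
\]
In this range $\sqrt{\xi_i}-\ell$ has density $2e^{-w^2}/D$. Hence $\E\Sigma_1^2\le C_k$. Also, by Lemma \ref{L:max}(i),
\[
1-\E\chi\le k\,\PP(\zeta<\lambda/2)\le k\,\PP(W^->\ell/4)\le C_k/\lambda .
\]
The Cauchy--Schwarz inequality in \eqref{vt} now gives $\lambda\,\E Q^2\ge(\lambda-C_k)/(\nu+1+C_k)$. Substitution in \eqref{bayes} proves (b).
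\end{proof}

Together with Lemma \ref{L:max}(ii), this shows that for fixed $k$, as $\lambda\to\infty$ and uniformly in $n$,
\begin{equation}\label{low}
\R(\lambda)-\lambda v_0\ge(a_k-o(1))\sqrt{2\lambda}-C_k\lambda/\nu^2 .
\end{equation}

\section{Minimaxity results for a fixed number of populations}
The bound \eqref{low} stops being positive when $\lambda$ is of order $\nu^4$. We show that the cost of selection does vanish at that order. For $z\in\mathbb R^k$ put $g_i=\max_jz_j-z_i$, and define
\begin{equation}\label{rule}
\omega(g)=(1+2g)e^{-g},\qquad p_i(z)=\frac{\omega(g_i)}{\sum_j\omega(g_j)},\qquad
\Psi(z)=\sum_i\frac1{1+g_i}-1 .
\end{equation}
Since $\omega'(0)>0$, this rule slightly favours the \emph{smaller} of two nearly tied leaders, which lowers the estimation error near ties. At larger gaps it favours the leader, which raises the error. There a multiple of $\Psi$ supplies a Stein-type gain that outweighs the increase.

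\begin{lemma}\label{L:free}
Consider the procedure \eqref{class} with $p$ given by \eqref{rule}.
\begin{itemize}
\item[(i)] If $\psi=0$ and $H\ge1$, then $r\le C_kH$ and $v\le v_0+C_k/H$ for all $\theta$.
\item[(ii)] There is a $\beta\in(0,1)$, depending only on $k$, such that the choice $H=\beta^{-3}c^{-2}$, $\psi=\beta^2c\,\Psi$ gives
\[
r\le C_k\nu^2N,\qquad v\le v_0-\frac{N}{C_k\nu^2}
\]
for all $n\ge2$ and all $\theta$. Here $N=\Psi(\mu/(H\tau))\in(0,k-1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume $\tau=1$, $H\ge1$ and $\mu_1=\max_i\mu_i$. Put $d_j=(\mu_1-\mu_j)/H$, so that $N=\sum_{j\ge2}(1+d_j)^{-1}$. Evaluate $g_j$, $p$ and $\Psi$ at $Z$. Until $\beta$ is fixed at the end of the proof, no constant depends on $\beta$ or $H$.

Since $tg_j=(\max_iX_i-X_j)/H$, we have
\begin{equation}\label{gap}
|tg_j-d_j|\le\bar Y/H .
\end{equation}
With $\Lambda=1+t+\bar Y$, this gives $1+d_j\le\Lambda(1+g_j)$. Consequently
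\[
\Psi\le\sum_{j\ge2}\frac1{1+g_j}\le\Lambda N,\qquad
p_j\le\omega(g_j)\le\frac{C}{(1+g_j)^2}\le\frac{C\Lambda^2}{(1+d_j)^2},
\]
and so
\begin{equation}\label{reg}
r=H\sum_{j\ge2}d_j\,\E p_j\le C_kHN .
\end{equation}

Let $*$ be the almost surely unique index of the largest $Z_i$. Put $\kappa(g)=\omega'(g)/\omega(g)=(1-2g)/(1+2g)\in[-1,1]$. Then
\begin{equation}\label{der}
\partial_ip_i=-\kappa(g_i)p_i(1-p_i)\quad(i\ne*),\qquad
\partial_*p_*=-p_*\sum_{j\ne*}\kappa(g_j)p_j .
\end{equation}
Thus $|\partial_ip_i|\le\min\{1,C\Psi\}$. Also $|\partial_i\Psi|\le\Psi$ and $Z\cdot\nabla\Psi=-\sum_jg_j/(1+g_j)^2$. Define
\[
I_1=\sum_i\E[K_i\partial_ip_i],\quad I_2=\sum_i\E[Y_i\partial_i(p_i\Psi)],\quad
I_3=\sum_j\E\frac{tg_j}{(1+g_j)^2},\quad I_4=\E[t^2\Psi^2].
\]
The moment bounds for $t$ give $\E|K_i|^{3/2}\le C$. By H\"older's inequality and $\Psi\le\Lambda N$,
\begin{equation}\label{crude}
|I_1|+|I_2|+I_4\le C_kN .
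\end{equation}
Part (i) follows from \eqref{reg}, \eqref{crude} and Lemma \ref{L:id}. For the choice in (ii), the same lemma gives
\begin{equation}\label{exc}
\frac{v-v_0}{c^2}=\beta^3I_1+2\beta^5cI_2-2\beta^2I_3+\beta^4I_4\le\beta^3I_1-2\beta^2I_3+C_k\beta^4N .
\end{equation}
We choose first a small $d_0\in(0,1)$ and then $\beta$. Note that $H\ge\beta^{-3}$, so we may assume $H\ge1/d_0$. Let $\mathcal A=\{j:d_j<d_0\}$ and $m=|\mathcal A|\ge1$.

\smallskip
\noindent\textbf{Case I:} $m\ge2$ and no $d_j$ lies in $[d_0,1/d_0]$.

By \eqref{gap}, $g_j\le d_0(1+\bar Y)/t$ for $j\in\mathcal A$, and $g_j\ge(1/d_0-\bar Y)/t$ for $j\notin\mathcal A$. As $d_0\to0$, these gaps tend in probability to $0$ and to $\infty$ respectively, uniformly in $n$, $H$ and the $\mu$ covered by this case. By \eqref{der}, $\partial_ip_i$ tends in the same sense to $-(m-1)/m^2$ for $i\in\mathcal A$, and to $0$ for $i\notin\mathcal A$. As $|\partial_ip_i|\le1$, H\"older's inequality gives, uniformly,
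\[
I_1=-\frac{m-1}{m}\,\E K_1+o(1),\qquad\text{where}\quad \E K_1=4\,\frac{\nu+1}{\nu-1}-2\ge2 .
\]
Fix $d_0$, depending only on $k$, so that $I_1\le-1/2$ throughout this case. Since $I_3\ge0$ and $N\le k$, the right side of \eqref{exc} is at most $-\beta^3N/(4k)$ for small $\beta$.

\smallskip
\noindent\textbf{Case II:} all other $\mu$.

Either some $d_j$ lies in $[d_0,1/d_0]$, or $d_j>1/d_0$ for every $j\ge2$. In both situations there is a $j\ge2$ with $d_j\ge d_0$ and $(1+d_j)^{-1}\ge d_0N/(2k)$. Choose an absolute constant $b>1$ with $\PP(1/b\le t\le b)\ge3/4$ for all $\nu$. For small $\beta$ we also have $\PP(\bar Y\le Hd_0/2)\ge3/4$. On the intersection of these events, \eqref{gap} gives $d_j/(2b)\le g_j\le2bd_j$. Therefore
\[
I_3\ge\frac{d_j}{C(1+d_j)^2}\ge\frac N{C_k}.
\]
By \eqref{crude}, the right side of \eqref{exc} is at most $-\beta^2N/C_k$ for small $\beta$.

\smallskip
Fix $\beta$ small enough for both cases. This gives the bound for $v$, and \eqref{reg} gives the bound for $r$.
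\end{proof}

\begin{theorem}\label{T:free}
Fix $k\ge2$. The following statements hold for every $n\ge2$.
\begin{itemize}
\item[(a)] The procedure of Lemma \ref{L:free}(ii) has bounded regret and satisfies $v(\theta)<v_0$ for all $\theta$. Moreover,
\[
\frac{C_k^{-1}}{\varepsilon+n^{-2}}\le\rho(\varepsilon)\le\frac{C_k}{\varepsilon+n^{-2}},\qquad0\le\varepsilon\le1 .
\]
\item[(b)] There is a $\lambda^*\in[n^4/C_k,\,C_kn^4]$ such that $\R(\lambda)>\lambda v_0$ for $\lambda<\lambda^*$ and $\R(\lambda)=\lambda v_0$ for $\lambda\ge\lambda^*$. For $\lambda\ge C_kn^4$, the procedure of Lemma \ref{L:free}(ii) is minimax among all procedures.
\item[(c)] If $\sigma$ is known, so that the benchmark without selection is $1$, then every procedure with $\sup_\mu v\le1$ has $\sup_\mu r=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $n\le\nu\le kn$. By \eqref{low}, there is a $\lambda_1$, depending only on $k$, such that
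\begin{equation}\label{low2}
\R(\lambda)-\lambda v_0\ge a_k\sqrt\lambda-C_k\lambda/n^2,\qquad\lambda\ge\lambda_1 .
\end{equation}

(a) The first assertion and the bound $\rho(\varepsilon)\le C_kn^2$ follow from Lemma \ref{L:free}(ii). For $\varepsilon>0$, part (i) of that lemma, with $H$ a large multiple of $1/\varepsilon$, gives $\rho(\varepsilon)\le C_k/\varepsilon$. This proves the upper bound.

Put $s=\varepsilon+n^{-2}$. By \eqref{dual} and \eqref{low2}, $\rho(\varepsilon)\ge a_k\sqrt\lambda-C_ks\lambda$ for $\lambda\ge\lambda_1$. Take $\sqrt\lambda=a_k/(2C_ks)$. If this $\lambda$ is at least $\lambda_1$, we obtain $\rho(\varepsilon)\ge a_k^2/(4C_ks)$. Otherwise $1/s$ is bounded in terms of $k$, and Lemma \ref{L:bench}(ii) suffices.

(b) Lemma \ref{L:bench}(i) gives $\R(\lambda)\ge\lambda v_0$. The procedure of Lemma \ref{L:free}(ii) satisfies
\[
r+\lambda v\le\lambda v_0+N\Big(C_k\nu^2-\frac{\lambda}{C_k\nu^2}\Big),
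\]
so it attains this bound, and is minimax, once $\lambda\ge C_k^2\nu^4$. The function $\R(\lambda)$ is nondecreasing and $\R(\lambda)/\lambda$ is nonincreasing, so $\R$ is continuous on $(0,\infty)$. Also $\R\ge0.08$ and $v_0\le4/3$. Hence $\{\lambda:\R(\lambda)=\lambda v_0\}$ is a half-line $[\lambda^*,\infty)$ with $0.06\le\lambda^*\le C_kn^4$. Applying \eqref{low2} at $\max\{\lambda^*,\lambda_1\}$ shows that this maximum is at least $n^4/C_k$. Since $\lambda^*\ge0.06$, the maximum is also at most $C_k\lambda^*$.

(c) By Theorem \ref{T:low}(a), $\sup_\mu r\ge m_k(\lambda)-\lambda$ for every $\lambda>0$. The right side is unbounded by Lemma \ref{L:max}(ii).
\end{proof}

\begin{remark}
(a) Ignorance of $\sigma$ does not make the problem easier. It raises the benchmark from $1$ to $v_0$, and the higher benchmark leaves room that can be used for selection.

(b) In the original units, the least regret is $\rho(\varepsilon)\sigma/n$. Insisting on $\varepsilon=0$ therefore costs a regret of order $n\sigma$, which grows with the sample size. For tolerances $\varepsilon_n\le1$, the worst-case regret can be made $o(\sigma)$ if and only if $n\varepsilon_n\to\infty$.

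(c) No such conflict arises in selecting the worst population. Let $J$ index the smallest $X_i$. Then $\E(\mu_J-\min_i\mu_i)\le\E(\min_iX_i-\min_i\mu_i)\le\tau$. The density of $Y_J$ is $e^{-y}$ times a nonincreasing function. The functions $y-1$ and $y^2-2y$ have mean zero under $e^{-y}$ and change sign once, from negative to positive. Hence $\E Y_J^2\le2\E Y_J\le2$, and $X_J-\hat\tau$ has
\[
v=\E Y_J^2-2c\nu\,\E Y_J+c\nu\le2-c\nu=v_0 .
\]
By Lemma \ref{L:bench}(i), the estimator in Theorem 5.2(b) of \citet{MM} is thus minimax among all estimators.
\end{remark}

\subsection{The minimax risk below the threshold}
Let $B$ be uniform on $(0,1)$ and independent of the standard normal vector $U=(U_1,\dots,U_k)$. Define
\begin{equation}\label{gauss}
p_i(z)=\PP\big(i\text{ maximizes }Bz_j+\sqrt{1-B^2}\,U_j\text{ over }j\big).
\end{equation}
This is the gradient of the semigroup solution of Stein's equation for the maximum; see \citet{Barbour} and \citet{Gotze}. Solutions of Stein's equation have been used as decision rules, in one-dimensional online learning, by \citet{ZR}. We verify the properties that we need.

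\begin{lemma}\label{L:stein}
The map \eqref{gauss} has bounded, uniformly continuous first derivatives, and
\[
\max_iz_i-z\cdot p(z)+\dv p(z)=a_k,\qquad z\in\mathbb R^k .
\]
\end{lemma}
\begin{proof}
Let $M(z)=\E\max_i(z_i+U_i)$ and $s_b=b/\sqrt{1-b^2}$. Then $p(z)=\int_0^1(\nabla M)(s_bz)\,db$. The map $\nabla M$ is a Gaussian convolution of a bounded map, so its derivatives of each order are bounded. Since $\int_0^1s_b\,db=1$, the first derivatives of $p$ are bounded. Their modulus of continuity at distance $h$ is at most $C_k\int_0^1s_b\min\{1,s_bh\}\,db$, which tends to $0$ with $h$. Finally, Gaussian integration by parts gives
\[
\frac d{db}\E\max_i\big(bz_i+\sqrt{1-b^2}\,U_i\big)=z\cdot(\nabla M)(s_bz)-s_b\sum_i(\partial_i^2M)(s_bz).
\]
Integrate this over $0<b<1$.
\end{proof}

\begin{theorem}\label{T:const}
Fix $k\ge2$. If $\lambda\to\infty$ and $\lambda/n^4\to0$, then
\[
\R(\lambda)=\lambda v_0+(a_k+o(1))\sqrt{2\lambda}.
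\]
This value is attained by \eqref{class} with the rule \eqref{gauss}, $H=\sqrt{2\lambda}$ and the natural estimator $X_J-\hat\tau$. For $k=2$, the second term is asymptotic to $\sqrt{2\lambda/\pi}$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{low}. For the stated procedure, take $\tau=1$ and use $\max_i\mu_i-\mu_J\le\max_iX_i-X_J+\bar Y$. Lemmas \ref{L:stein} and \ref{L:id} give
\[
r\le H\,\E[t\{a_k-\dv p(Z)\}]+k,\qquad
\lambda(v-v_0)=\frac H2\sum_i\E[K_i\,\partial_ip_i(Z)].
\]
Let $Z^0=\mu/(Ht)$. The differences $Z_i-Z_i^0=Y_i/(Ht)$ do not involve $\mu$ and tend to zero in probability. By Lemma \ref{L:stein} and H\"older's inequality, replacing $Z$ by $Z^0$ changes both right sides by $o(H)$, uniformly in $\mu$. Since $\E(K_i\mid t)=4/t-2$,
\[
\frac{r+\lambda(v-v_0)}H\le a_k\E t+\E\Big[\Big(\frac2t-1-t\Big)\dv p(Z^0)\Big]+o(1).
\]
The hypotheses force $\nu\to\infty$, so $\E|2/t-1-t|\to0$. As $\dv p$ is bounded and $\E t\le1$, the right side is at most $a_k+o(1)$. Finally, $a_2=1/\sqrt\pi$.
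\end{proof}

\section{Results for a large number of populations}
Fix $b\in(0,1)$ and put $\nu'=\nu-L>0$. Draw $\gamma$ uniformly from $(0,b\nu')$, independently of the data, and select population $i$ with probability
\begin{equation}\label{soft}
q_i(X,T)=\frac{e^{\gamma X_i/T}}{\sum_je^{\gamma X_j/T}} .
\end{equation}
For fixed $\gamma$, these are the exponential weights familiar from \citet{MT}. With $\mathbf e_i$ the $i$th unit vector, define
\begin{equation}\label{est}
(A_iF)(x,T)=\int_0^TF(x+s\mathbf e_i,T-s)\Big(1-\frac sT\Big)^{\nu-1}ds,\qquad
\phi_i=\frac{A_iq_i}{q_i},\qquad\delta=X_J-\phi_J .
\end{equation}
The estimator is built in the manner of the $U,V$ method of \citet{Robbins}. The averaging over $\gamma$ in the next proof uses the path sampling identity \citep{GelM}.

\begin{lemma}\label{L:soft}
The procedure \eqref{soft}--\eqref{est} satisfies $\E_\theta(\delta\mid J=i)=\mu_i$ for all $i$ and $\theta$. With $\vartheta=\nu(\nu+1)/\nu'^2$, it also satisfies
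\[
v\le\frac{\vartheta}{1-b},\qquad r\le\frac\vartheta b\log\frac k{1-b}.
\]
\end{lemma}
\begin{proof}
Take $\tau=1$, and first condition on $\gamma$. The density of $(Y_i,T)$ is proportional to $T^{\nu-1}e^{-y-T}$. For $F\ge0$, the substitution $(y,T)\mapsto(y+s,T-s)$ and the identity $\int_0^ym(y-s)^{m-1}ds=y^m$ give
\[
\E[Y_i^mF]=m\,\E[Y_i^{m-1}A_iF],\qquad m=1,2 .
\]
With $F=q_i$, we obtain $\E[q_iY_i]=\E[q_i\phi_i]$ and $\E[q_iY_i^2]=2\E[q_iY_i\phi_i]$. The first identity is conditional unbiasedness. Summing both over $i$ yields
\begin{equation}\label{mom}
\E Y_J=\E\phi_J,\qquad\E(Y_J-\phi_J)^2=\E\phi_J^2 .
\end{equation}

The entropy of $q$ is at most $L$, so
\[
T\Big(\frac\partial{\partial x_i}-\frac\partial{\partial T}\Big)\log q_i
=\gamma(1-q_i)+\log q_i-\sum_jq_j\log q_j\le\gamma+L .
\]
Hence $q_i(x+s\mathbf e_i,T-s)\le q_i(x,T)(1-s/T)^{-\gamma-L}$, and $0\le\phi_i\le T/(\nu'-\gamma)$. Averaging \eqref{mom} over $\gamma$ gives
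\[
v\le\nu(\nu+1)\,\E(\nu'-\gamma)^{-2}=\frac\vartheta{1-b},\qquad
\E Y_J\le\frac{\nu}{b\nu'}\log\frac1{1-b}.
\]

Next, $\sum_jq_jX_j=T\,\frac{d}{d\gamma}\log\sum_je^{\gamma X_j/T}$. Therefore
\[
\E(X_J\mid X,T)=\frac T{b\nu'}\log\Big(\frac1k\sum_je^{b\nu'X_j/T}\Big)\ge\max_jX_j-\frac{TL}{b\nu'} .
\]
The regret bound follows from $r\le\E(\max_jX_j-X_J)+\E Y_J$ and $\nu/\nu'\le\vartheta$.
\end{proof}

\begin{theorem}\label{T:many}
As $k\to\infty$, the following hold uniformly in $n\ge2$.
\begin{itemize}
\item[(a)] Uniformly in $0\le\lambda\le k$,
\[
\sqrt{\R(\lambda)}=\sqrt\lambda+\sqrt{\log k}+O\Big(\frac{\log\log k}{\sqrt{\log k}}\Big).
\]
\item[(b)] For each fixed $\varepsilon>0$, $\rho(\varepsilon)=(1+1/\varepsilon)\log k+O(\log\log k)$.
\end{itemize}
Both values are attained, to the stated accuracy, by the conditionally unbiased procedure \eqref{soft}--\eqref{est} with a suitable $b$.
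\end{theorem}
\begin{proof}
Put $h=\sqrt L-C(\log L)/\sqrt L$. For a suitable $C$ and all large $k$,
\begin{equation}\label{lowmany}
\R(\lambda)\ge(\ell+h)^2\qquad\text{for every }\lambda=\ell^2\ge0 .
\end{equation}
For $\lambda\ge4/L$, this follows from Theorem \ref{T:low}(a) and Lemma \ref{L:max}(iii). For $\lambda<4/L$, use Lemma \ref{L:bench}(ii) with $\Delta=L-\log L$, which gives $\R(\lambda)\ge L-\log L-1$. Note also that $\vartheta=1+O(L/k)$, because $\nu\ge k$.

(a) For $4/L\le\lambda\le k$, take $b=\sqrt L/(\sqrt L+\ell)$. Then $1/(1-b)\le1+L/2\le L$, and Lemma \ref{L:soft} gives
\[
r+\lambda v\le\vartheta\,(\sqrt L+\ell)\Big(\sqrt L+\ell+\frac{\log L}{\sqrt L}\Big).
\]
This matches \eqref{lowmany} to the stated accuracy. For $\lambda<4/L$, use the procedure chosen for $\lambda=4/L$.

(b) Let $V=v_0+\varepsilon=1+\varepsilon+O(1/k)$. Combining \eqref{dual} and \eqref{lowmany} at $\ell=h/(V-1)$ gives $\rho(\varepsilon)\ge h^2V/(V-1)$. For large $k$, Lemma \ref{L:soft} with $b=1-\vartheta/V$ gives $v\le V$ and $r\le\vartheta V(L+\log V)/(V-\vartheta)$. Both bounds equal $(1+1/\varepsilon)L+O(\log L)$.
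\end{proof}

\begin{remark}
(a) Call $(\log k)/\sup r$ the selection efficiency of a procedure and $1/\sup v$ its estimation efficiency. Theorem \ref{T:many} says that, asymptotically, the two efficiencies add up to at most one, and that every division of this total into two positive parts can be achieved.

(b) Splitting each sample at a fixed point does much worse. Suppose that a fraction $b$ is used for selection, and that the best affine equivariant estimator is computed from the rest. By Lemma \ref{L:bench}(ii), the worst-case regret is at least $(1-o(1))(\log k)/b$, and the mean squared error exceeds $(1-b)^{-2}$. Lemma \ref{L:soft} attains that regret with a mean squared error of asymptotically at most $(1-b)^{-1}$. For $b=0.9$, this is $10$ in place of $100$.
\end{remark}

\section{Closing remarks}
We have treated the selection rule as part of the problem of estimating the selected guarantee time. For fixed $k$, a small extra mean squared error $\varepsilon$ requires a scaled regret of order $1/\varepsilon$, until $\varepsilon$ falls to the size $n^{-2}$ of the Stein improvement. Beyond that point, the improvement pays for the whole cost of selection. This yields an exactly minimax procedure for every $k$ and $n$ when estimation is weighted heavily enough. Its regret is large, and Theorem \ref{T:free}(a) shows that this cannot be avoided.

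Several questions remain open. We have found the orders of $\rho(0)$ and $\lambda^*$ but not their leading constants, and we have not computed a numerical value of $\beta$. The rule \eqref{rule} sometimes favours a smaller sample minimum, and we have not determined whether the order $n^2$ can be reached by a rule that never does. Our results concern the joint choice of rule and estimator. They do not identify the minimax estimator of the selected best guarantee time when the natural rule is imposed, which was asked for by \citet{MM}.

\end{document}
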